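# Feedback-Proof Play: The Value of Adaptivity in the FlipIt Security Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker in the FlipIt game can learn the defender's schedule from feedback and time his moves to it. Periodic defense is efficient but collapses against such an attacker, while Exponential defense reveals nothing but wastes moves. We show that this trade-off can be almost entirely avoided. We construct explicit renewal strategies, not memoryless, against which a blind periodic attack is exactly optimal among all adaptive attacks. For every ratio $r$ of the attacker's move rate to the defender's, one of them keeps at least 92% of the gain available against an attacker with no feedback. Another makes dropping out optimal for the attacker while using about 37% fewer moves than Exponential play needs. We then determine the worth of feedback for large $r$, where the defender's gain without feedback is $\frac1{2r}$. The best non-adaptive defense against an adaptive attacker gains $\frac1{2r}-\frac{1+o(1)}{64r^4}$. When both players adapt, the value is $\frac1{2r}+\frac{1+o(1)}{4r^2}$. Both results hold for last-move and full-history feedback, with explicit strategies on each side.

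## 1 Introduction

FlipIt [2] models a long struggle over a resource, such as a key or a machine, in which takeovers are stealthy. Either player can seize the resource at any time, and a player learns about the opponent only upon moving. Without feedback, Periodic play with a random phase is the best use of a given number of moves.

Feedback changes this. An attacker who sees the last move of a Periodic defender can move just after her forever. Oakley and Oprea [7] showed that he needs almost no prior knowledge to do so. Their Q-Learning strategy QFlip learns to exploit a Periodic opponent, and in experiments it also obtains high benefit against Uniform and Normal opponents. Among the opponents they studied, only the memoryless Exponential one made the observed move times useless. They concluded that defenders need to become adaptive themselves.

This raises three questions. Is memorylessness the only way to make feedback useless? How much must a non-adaptive defender lose to an attacker who has learned her strategy perfectly? How much does she recover by adapting? A version of the second question dates from the introduction of the game, when Rivest asked for the best renewal strategy against an adaptive, rate-limited attacker [8].

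We answer the first question in the negative, and the other two with sharp constants when the attacker is fast. Let $r$ be the ratio of the attacker's move rate to the defender's. Our contributions are:

- We construct renewal strategies against which no adaptive attacker, whatever his learning algorithm, improves on blind Periodic play. They keep at least 92% of the defender's no-feedback gain for every $r$. Exponential play keeps 74% at $r=1$ (Theorem 1).
- We show that an adaptive attacker with move cost $k_1$ can be deterred at move rate $(1-1/e)/k_1$. Exponential play needs rate $1/k_1$ (Theorem 1).
- We prove that the best non-adaptive defense, renewal or not, loses $(1+o(1))/(64r^4)$ to the attacker's feedback. Exponential play loses $(1+o(1))/(6r^2)$ (Theorem 2).
- We prove that when both players are adaptive, the slower player gains $(1+o(1))/(4r^2)$ over the game without feedback (Theorem 3).

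*Paper organization.* Section 2 reviews related work and Section 3 defines the game. Section 4 introduces the new renewal strategies. Section 5 analyzes the best non-adaptive defense, and Section 6 treats two adaptive players. Section 7 concludes.

## 2 Related Work

van Dijk et al. [2] introduced FlipIt and its feedback classes. They solved the game between Periodic players and proved that the best last-move response to an Exponential defender is Periodic. They also gave experimental evidence that a delayed exponential distribution improves the defense. Rivest [8] suggested gamma and delayed exponential distributions as candidates for his question. We know of no earlier matching bounds for the best defense against an adaptive attacker, or for the game between two stealthy adaptive players.

Oakley and Oprea [7] and Greige and Chin [3] use reinforcement learning to respond to a fixed opponent. We design the opponent that such learners face. Other work obtains equilibria or regret bounds after changing the game so that the attacker sees the defender's moves as they happen [5, 9, 10]. Here both players remain stealthy.

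Outside FlipIt, Diamond [1] solved a minimax inspection game with one event on a finite interval. Lin [6] showed that a suitably randomized perimeter patrol loses nothing by being visible to a one-shot attacker. Theorem 2 shows that in FlipIt the corresponding loss is small but always positive.

Some of our ingredients are classical. The delay equation behind the constant $1/e$ is the one associated with Shearer's hard-core point process [4]. Lemma 5 uses Doeblin's contraction argument. Section 6 uses the Pollaczek–Khinchine form of the M/D/1 waiting time.

## 3 Background on the FlipIt Game

We use the continuous-time game of [2]. Player 0, the defender, moves at times $0=T_0<T_1<\cdots$, with *gaps* $X_i=T_{i+1}-T_i$. Player 1 is the attacker. The player who moved last controls the resource. In a tie, the defender's move is taken to come first.

Let $\Gamma_i(H)$ be Player $i$'s time in control up to time $H$, and let $N_i(H)$ be that player's number of moves in $(0,H]$, assumed finite. The defender's *gain*, the players' *rates*, and the *benefit* of an attacker with move cost $k_1$ are

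$$\gamma_0=\liminf_{H\to\infty}\frac{\mathbb E\Gamma_0(H)}H,\qquad \alpha_i=\limsup_{H\to\infty}\frac{\mathbb EN_i(H)}H,\qquad \beta_1=\limsup_{H\to\infty}\frac{\mathbb E[\Gamma_1(H)-k_1N_1(H)]}H .$$

At time 0 and after each own move, a player chooses the time of the next one, possibly at random. The choice may be never to move again, which is called *dropping out*.

*Non-adaptive Strategies.* An NA player receives no feedback. A *renewal* strategy has independent, identically distributed gaps. The Periodic strategy $\mathcal P_\delta$ has period $\delta$ and a uniformly random phase. For a gap law, $F$ denotes the distribution function and $S=1-F$ the survival function, with $S=1$ on the negative axis.

*Adaptive Strategies.* Upon moving, a Last Move (LM) player learns the time of the opponent's latest move. A Full History (FH) player learns all of the opponent's moves so far. Every LM strategy, including QFlip, is an FH strategy.

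*Value of the Game.* For strategy classes $\mathcal C_0$ and $\mathcal C_1$, define

$$v_{\mathcal C_0,\mathcal C_1}(r)=\sup\,\inf\,\gamma_0 .$$

The supremum is over defender strategies in $\mathcal C_0$ with rate at most 1 against every opponent. The infimum is over attacker strategies in $\mathcal C_1$ with rate at most $r$ against the chosen defense. Thus the attacker knows the defender's strategy but not her random choices, as an ideal learner would. By rescaling time, the limits $1$ and $r$ may be replaced by $\alpha$ and $r\alpha$.

Our benchmark is the gain when both players are Periodic [2]:

$$v_0(r)=\begin{cases}1-r/2,& r\le1,\\ 1/(2r),& r\ge1.\end{cases}$$

This equals $v_{\rm NA,NA}(r)$. Indeed, against a Periodic opponent, a player's expected time in control between two own moves is concave in their distance, so equal spacing is best.

For comparison, a Periodic attacker already holds an Exponential defender to

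$$1-r(1-e^{-1/r})=\frac1{2r}-\frac1{6r^2}+O(r^{-3}).$$

## 4 New Renewal Strategy for FlipIt

Our approach is to give each defender move a credit, and to make sure that no attacker move can cancel more than $k$ units of credit in expectation. This avoids solving the attacker's decision process.

### 4.1 Bounding Every Adaptive Attacker

Call a gap law *$(\ell,k)$-safe* if

$$\int_{t-\ell}^{t}S(x)\,dx\le(\ell+k)\,S(t)\qquad\text{for all }t. \tag{1}$$

Suppose that at each move the defender selects an $(\ell,k)$-safe law, as a function of the play so far, and draws her next gap from it. Here $k$ is fixed, while $\ell$ is bounded and may vary between gaps. The move that ends the gap receives *credit* $\ell+k$. Let $C(H)$ be the total credit in $(0,H]$.

The attacker's moves cut $(0,H]$ into at most $N_1(H)+1$ *rounds*. Consider a round $(s,t]$ in which the defender moves. Let $w$ be the time from her first move in the round until $t$, and let $C'$ be the credit of her later moves in the round. The *excess* of the round is

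$$Y=C'-(w-\ell)_+,$$

where $\ell$ belongs to the gap in progress at time $s$. Set $Y=0$ if she does not move in the round.

**Lemma 1.** *Against any FH attacker, if $\mathbb EN_0(H)$ and $\mathbb EN_1(H)$ are finite, then*

$$\mathbb E\Gamma_0(H)\ \ge\ \mathbb EC(H)-k\big(\mathbb EN_1(H)+1\big)-\mathbb E\sum_{\rm rounds}Y .$$

*Proof.* Fix a round $(s,t]$. Condition on the play up to $s$ and on the attacker's random choices, which determine $t$. Let $a$ be the time since the defender's last move at $s$, and put $b=a+t-s$. The play so far has depended on the current gap only through the fact that it exceeds $a$. So this gap has its original law conditioned on exceeding $a$.

If the gap equals $x\in(a,b]$, the defender controls the resource for time $w=b-x$ in the round. (In the first round she controls it for longer, which only helps.) Her credit minus her time in control is then

$$\ell+k+C'-w=k+(\ell-w)_++Y .$$

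The conditional expectation of credit minus time in control minus $Y$ is therefore

$$\frac{1}{S(a)}\Big[k\big(S(a)-S(b)\big)+\int_{(a,b]}(\ell-b+x)_+\,dF(x)\Big].$$

Extending the integral to $[0,b]$ bounds it by $\int_{b-\ell}^b(S(x)-S(b))\,dx$, which is at most $kS(b)$ by (1). So the displayed quantity is at most $k$. Summing over rounds proves the lemma. ∎

The bound for a round other than the first is an equality if $t-s\ge\ell$ and (1) is tight at $b$.

### 4.2 The $\mathcal R_k$ Strategy

Fix $0<k<1$ and put $\ell=1-k$. Define $S=1$ on $[0,\ell]$ and

$$S(t)=\max\Big\{\,1-\int_0^{t-\ell}S,\ \ \int_{t-\ell}^{t}S\,\Big\}\qquad(t\ge\ell). \tag{2}$$

This Volterra equation has a Lipschitz right-hand side, so it has a unique continuous solution. Let $\delta$ be the first point with $\int_0^\delta S=1$, and let $\delta=\infty$ if there is none.

Lemma 2 below shows that $S$ is a survival function with finite mean $\mu$. We write $\mathcal R_k$ for the renewal strategy with this gap law. The second term in (2) makes the law safe. The first limits how quickly moves can follow one another.

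**Theorem 1.**

*(a) Against $\mathcal R_k$, every FH attacker with move cost $k$ has benefit at most $1-1/\mu$. This is attained by $\mathcal P_\delta$ if $\delta<\infty$, and by dropping out if $\delta=\infty$.*

*(b) If $k=1-1/e$, then $\delta=\infty$ and $\mu=1$.*

*(c) For every $r>0$, some $\mathcal R_k$, rescaled to rate 1, has gain at least $0.92\,v_0(r)$ against every FH attacker of rate at most $r$. As $r\to\infty$, the choice $k=1/(2r)$ guarantees $\frac1{2r}-\frac1{48r^4}-O(r^{-5})$.*

Stretching time by $k_1/k$ adapts (a) to any move cost $k_1$. In particular, by (b), a defense of rate $(1-1/e)/k_1$ leaves no adaptive attacker a positive benefit.

We first establish the shape and mean of the law, and then bound its renewal function. The theorem will follow from Lemma 1.

**Lemma 2.** *The function $S$ is positive and non-increasing, and $\mu=\int_0^\infty S$ is finite. If $\delta=\infty$, then $\mu=1$. If $\delta<\infty$ and $X$ is a gap, then*

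$$\Lambda:=2k\mu=2\int_0^\delta tS(t)\,dt=1+\operatorname{Var}\min(X,\delta).$$

*Proof.* At a first zero of $S$, the second term of (2) would be positive. Hence $S>0$. The first term is the maximum exactly when $t\le\delta$, so $S$ is non-increasing up to $\delta$. If $\delta=\infty$, then $S$ is integrable and monotone, so it tends to 0, and (2) gives $\mu=1$.

Now let $\delta<\infty$. Beyond $\delta$ we have $S'(t)=S(t)-S(t-\ell)$. If $S$ is non-increasing up to some $t\ge\delta$, then

$$S(t)\le\ell S(t-\ell)<S(t-\ell),$$

so $S$ keeps decreasing just after $t$. Thus $S$ is non-increasing everywhere, and the same inequality gives exponential decay.

Write (2) as $S(t)=\int_{t-\ell}^tS+(1-\int_0^tS)_+$ and integrate over $t\ge\ell$:

$$\mu-\ell=\ell\mu-\frac{\ell^2}2+\int_\ell^\delta(t-\ell)S(t)\,dt .$$

Since $\int_\ell^\delta S=k$, this rearranges to $k\mu=\int_0^\delta tS(t)\,dt=\frac12\mathbb E\min(X,\delta)^2$. Finally, $\mathbb E\min(X,\delta)=1$. ∎

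**Lemma 3.** *Let $U(w)$ be the expected number of further moves of $\mathcal R_k$ within time $w$ of a move. Then $U(w)\le(w-\ell)_+$, with equality for $w\le\delta$.*

*Proof.* Gaps exceed $\ell$, so the claim holds for $w\le\ell$. For larger $w$, use the renewal equation and induction on $\lceil w/\ell\rceil$:

$$U(w)=F(w)+\int_0^w U(w-x)\,dF(x)\le F(w)+\int_0^{w-\ell}F=w-\ell+\Big[1-\int_0^{w-\ell}S-S(w)\Big].$$

By (2), the bracket is at most 0. For $w\le\delta$ it equals 0, and the inductive step is an equality too. ∎

**Proof of Theorem 1.** (a) Every move has credit 1. By Lemma 3, each round has expected excess at most 0. Lemma 1 gives

$$\mathbb E\Gamma_0(H)+k\,\mathbb EN_1(H)\ge \mathbb EN_0(H)-k. \tag{3}$$

Since $\mathbb EN_0(H)/H\to1/\mu$ and $\Gamma_1(H)=H-\Gamma_0(H)$, the benefit is at most $1-1/\mu$.

Under $\mathcal P_\delta$, all rounds except the first and last have length $\delta>\ell$. In these rounds $w\le\delta$, so the expected excess is 0. Also $b\ge\delta$, so (1) is tight at $b$. Hence (3) is an equality up to a bounded term. If $\delta=\infty$, the bound on the benefit is 0, which dropping out attains.

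(b) Let $\ell=1/e$, and let $Q$ solve $Q'(t)=-Q(t-\ell)$ for $t\ge\ell$, with $Q=1$ on $[0,\ell]$. While $Q>0$, the function $h=-Q'/Q$ satisfies

$$h(t)=\exp\int_{t-\ell}^th\qquad(t\ge\ell).$$

At a first time with $h(t)=e$, the right side would be less than $e^{e\ell}=e$. So $h<e$ throughout, and $Q$ stays positive. Then $1-\int_0^tQ=Q(t+\ell)>0$ for all $t$. Hence $Q$ solves (2) with $\delta=\infty$, and $\mu=1$ by Lemma 2.

(c) Against an attacker of rate at most $r/\mu$, inequality (3) gives

$$\gamma_0\ge\frac{1-kr}{\mu}. \tag{4}$$

When $\delta<\infty$, the right side equals $2k(1-kr)/\Lambda$.

Suppose $k\le\sqrt2-1$, and put $m=1-\sqrt{1-2k}$, so that $m\le\ell$. By (2), $\delta=\ell+m$ and the gap has density 1 on $[\ell,\delta]$. Therefore

$$\Lambda=1+\frac{m^3}3-\frac{m^4}4<1.04,\qquad\text{and}\qquad\Lambda=1+\frac{k^3}3+O(k^4)\ \text{ as }k\to0. \tag{5}$$

*Case 1:* $r\ge(1+\sqrt2)/2$. Take $k=1/(2r)$. Then (4) equals $v_0(r)/\Lambda$, and (5) gives both claims.

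*Case 2:* $1\le r\le(1+\sqrt2)/2$. Take $k=\sqrt2-1$. The ratio of (4) to $v_0(r)$ is $4kr(1-kr)/\Lambda\ge0.97/1.04>0.92$.

*Case 3:* $r\le1$. Take $k=1/2$, so that (4) equals $v_0(r)/\Lambda$. Here $S(t)=\frac32-t$ on $[\frac12,1]$, and $S(t)=(2-t)^2/2$ on $[1,\delta]$, with $\delta=2-4^{-1/3}$. Lemma 2 gives $\Lambda=\frac{25}{24}+4^{-7/3}<1.082$, so $1/\Lambda>0.92$. ∎

## 5 Theoretical Analysis for a Non-adaptive Defender

We now optimize over all non-adaptive defenses, with no renewal or stationarity assumption.

**Theorem 2.** *Let $\mathcal C$ be LM or FH. Then $v_{{\rm NA},\mathcal C}(r)<v_0(r)$ for every $r>0$. For $r\le1$ the difference lies between $0.01\,r$ and $0.14\,r$. As $r\to\infty$,*

$$v_{{\rm NA},\mathcal C}(r)=\frac1{2r}-\frac1{64r^4}+O\Big(\frac{\log r}{r^5}\Big).$$

We first construct an LM attack on an arbitrary non-adaptive defense. We then prove a tail estimate for safe laws. It lets us show that adding one bit of memory to $\mathcal R_k$ matches the attack, even against FH feedback.

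### 5.1 An Attack That Skips Moves

**Lemma 4.** *Let $r\ge1$, $0<y\le1/5$ and $\nu=1/(1-2y^2)$. Then*

$$v_{\rm NA,LM}(r)\le\frac{1+4y^3(1-y)\nu^2}{2r+3y^2(1-y)\nu}. \tag{6}$$

*Proof.* Put $\sigma=\frac32y^2(1-y)\nu$. Rescale time so that the defender's rate is at most $\alpha=\nu/(r+\sigma)$. The attacker may then use rate $r\alpha=\nu-\sigma\alpha$.

*The attack.* The attacker draws a stationary renewal *schedule*. Its intervals $Z$ are *short*, of length $1-2y$, with probability $y$, and otherwise *long*, of length 1. The schedule has intensity $\nu$.

A scheduled point $t$ is *eligible* if the interval ending at $t$ is short, the interval before that is long, and the preceding point $s=t-1+2y$ is positive. Eligible points have intensity $\nu y(1-y)$, and no two are adjacent.

The attacker moves at all positive scheduled points, except that he may skip eligible ones. At the point $s$ before an eligible $t$, he learns the defender's last move $T_j$. He skips $t$ with probability $\omega(t-T_j)$, where

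$$\omega(x)=\min\{1,(1-x)_+/y\}.$$

We *charge* this skip to move $j$.

Condition on the defender's whole sequence of moves, which is independent of the schedule. The expected number of skips charged to move $j$ is at most

$$\nu y(1-y)\int_{1-2y}^1\omega=\sigma,$$

with equality if $X_j\ge2y$.

*Control without skips.* The wait $D$ from $T_j$ to the next scheduled point has density $\nu\Pr(Z>d)$ and mean $\bar D=\nu\,\mathbb EZ^2/2$. Without skips, move $j$ would give the defender expected control

$$\mathbb E\min(D,X_j)=\bar D-\frac\nu2\,\mathbb E(Z-X_j)_+^2\le\bar D-\frac{\nu(1-y)}2(1-X_j)_+^2. \tag{7}$$

*Control added by skips.* Both neighbors of a skipped point are played. So a skip at $t$ adds at most 1 to the defender's control, and it adds nothing unless she moved in $(s,t]$. For a skip charged to $j$, this requires $t-T_j\ge X_j$. The expected addition from these skips is thus at most

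$$\nu y(1-y)\int_{X_j}^\infty\omega\le\frac{\nu(1-y)}2(1-X_j)_+^2 .$$

This cancels the last term of (7), so each move accounts for expected control at most $\bar D$.

The addition is also at most $\sigma$. If $X_j<2y$, the term subtracted in (7) is at least $3\sigma$, because $1-2y\ge3y$. Such a move therefore accounts for at most $\bar D-2\sigma$, which is a positive number.

*Meeting the rate limit.* Let $g\le\alpha$ be the lower limit, as $H\to\infty$, of $\frac1H\mathbb E\#\{j:T_j\le H,\ X_j\ge2y\}$. The attack has rate at most $\nu-\sigma g$. Evaluating the gain along horizons that attain this lower limit gives

$$\gamma_0\le\alpha\bar D-2\sigma(\alpha-g).$$

Now let the attacker drop out at the start with probability $q=\sigma(\alpha-g)/(\nu-\sigma g)$. His rate becomes at most $\nu-\sigma\alpha=r\alpha$, and the gain rises by at most $q$. Since $\nu-\sigma g\ge r\alpha\ge1/2$, we have $q\le2\sigma(\alpha-g)$. Hence

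$$\gamma_0\le\alpha\bar D=\frac{\nu^2\,\mathbb EZ^2}{2(r+\sigma)}.$$

This is (6), because $\nu\,\mathbb EZ=1$ and $\operatorname{Var}Z=4y^3(1-y)$. ∎

### 5.2 A Matching Defense

From here on $k$ is sufficiently small, and implied constants are absolute.

**Lemma 5.** *Let $\ell=1-k$, and let $S$ be $(\ell,k)$-safe, with equality in (1) for $t\ge2$.*

*(i) For all $t$, $S(t-3)\le(1+O(k))S(t)$.*

*(ii) There is $L=O(\log(1/k))$, depending only on $k$, such that on $[L,\infty)$ the law has a density $f$ with $f=(2k+O(k^2))S$ and $|f'|=O(k^2)S$.*

*(iii) If each gap is drawn from a law satisfying (i), the expected number of further moves within time $w$ of a move is $O(k(1+w))$.*

*Proof.* (i) By (1),

$$\frac\ell2\big(S(t-\ell/2)-S(t)\big)\le\int_{t-\ell}^t\big(S(x)-S(t)\big)dx\le kS(t).$$

Iterate this a bounded number of times.

(ii) Choose $\theta$ with $\int_0^\ell e^{\theta u}du=1$, so that $\theta=2k+O(k^2)$. For $t\ge2$, the function $A(t)=e^{\theta t}S(t)$ satisfies

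$$A(t)=\int_0^\ell e^{\theta u}A(t-u)\,du .$$

Thus each value is an average of earlier values, with weight density at least 1.

Let $A_-$ and $A_+$ be the infimum and supremum of $A$ on $[t-\ell,t]$. They bound all later values. Put $I=[t-\ell/2,t]$. On $[t,t+\ell/2]$ we have $A-A_-\ge\int_I(A-A_-)$. Averaging once more gives $A-A_-\ge\frac\ell2\int_I(A-A_-)$ on all of $[t,t+\ell]$. The same holds for $A_+-A$. Adding the two bounds shows that the oscillation of $A$ on $[t,t+\ell]$ is at most $(1-\ell^2/4)(A_+-A_-)$.

By (i), $A=1+O(k)$ on $[2-\ell,2]$. After $O(\log(1/k))$ steps we therefore have $S(t)=ce^{-\theta t}(1+O(k^2))$ for a constant $c>0$. Both estimates now follow from the identities

$$f(t)=S(t-\ell)-S(t),\qquad f'(t)=-S(t)+2S(t-\ell)-S(t-2\ell)\qquad(t\ge4).$$

(iii) By (i), whatever the past, the next move comes within one time unit with probability $O(k)$. So a unit window contains at least $n$ moves with probability $O(k)^n$. Sum over $n\ge1$ and over $\lceil w\rceil$ windows. ∎

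**Lemma 6.** *As $r\to\infty$, $\ v_{\rm NA,FH}(r)\ge\frac1{2r}-\frac1{64r^4}-O(r^{-5}\log r)$.*

*Proof.* Let $k=1/(2r)$ and $\ell=1-k$. Let $S_0$ be the gap law of $\mathcal R_k$. It spreads mass $k$ uniformly over $[\ell,1]$.

*A second law.* We concentrate that mass at the midpoint. Set $S_1=1$ on $[0,1-k/2)$ and $S_1=\ell$ on $[1-k/2,1]$, and continue $S_1$ by equation (2) for $t\ge1$.

Since $\int_0^1S_1=\int_0^1S_0$, the two laws have the same $\delta<2$ and agree on $[1,\delta]$. The argument of Lemma 2 shows that $S_1$ is positive, non-increasing and exponentially decaying. It is safe: for $t\ge1$ this follows from (2), and for $t<1$ we have $\int_{t-\ell}^tS_1\le\ell\le S_1(t)$. So Lemma 5 applies to both laws.

Let $\mu_j$ be the mean of $S_j$. Integrating (2) over $t\ge1$ gives

$$k\mu_j=\int_0^1\max(k,x)\,S_j(x)\,dx+\int_1^\delta\Big(1-\int_0^tS_j\Big)dt .$$

The last term does not depend on $j$, and $\int_\ell^1x\,(S_1-S_0)\,dx=-k^3/24$. With (5), this gives

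$$2k\mu_1=2k\mu_0-\frac{k^3}{12}=1+\frac{k^3}4+O(k^4).$$

*The defense.* The defender draws a gap from $S_1$ if her previous gap exceeded $L$, and from $S_0$ otherwise. Under either law, a gap is at most $L$ with probability $O(kL)$, by Lemma 5(i). The laws used thus form a two-state Markov chain that spends a fraction $O(kL)$ of its steps at $S_0$. Her rate is $1/\bar\mu$, where

$$2k\bar\mu=1+\frac{k^3}4+O(k^4L). \tag{8}$$

*The excess.* Let $U_j(w)$ be the expected number of further moves within time $w$ of a move whose next gap has law $S_j$. Let $\chi=F_1-F_0$ on $[\ell,1]$, and $\chi=0$ elsewhere. We claim that

$$U_j(w)\le(w-\ell)_++j\,\chi(w). \tag{9}$$

For $w<2\ell$ we have $U_j=F_j$. So (9) is an equality for $w\le1$, and it extends up to $2\ell$ because both laws have density at most 1 beyond 1. For $w\ge2\ell$, Lemma 5(iii) gives $U_j(w)\le w/2\le w-\ell$.

Consider a round, with $a$, $b$ and the current law $S$ as in Lemma 1. Put $z=(b-\max(a,L))_+$. By (9),

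$$S(a)\,\mathbb EY\le\int_0^z\chi(w)f(b-w)\,dw .$$

The function $\Xi(w)=\int_0^w\chi$ vanishes outside $[\ell,1]$ and satisfies $-k^2/8\le\Xi\le0$. For $z>0$, integration by parts and Lemma 5(ii) show that the right side equals

$$\Xi(z)f(b-z)+\int_0^z\Xi(w)f'(b-w)\,dw\le O(k^5)\,S(a).$$

So every round has expected excess at most $O(k^5)$. Against an attacker of rate at most $r/\bar\mu$, Lemma 1 and (8) give

$$\gamma_0\ge\frac{1-(k+O(k^5))\,r}{\bar\mu}\ge k-\frac{k^4}4-O(k^5L).\qquad∎$$

**Proof of Theorem 2.** Since $v_{\rm NA,FH}\le v_{\rm NA,LM}$, it suffices to bound the former from below and the latter from above.

For large $r$, take $y=1/(4r)$ in (6). The bound becomes

$$\frac1{2r}\cdot\frac{1+\frac1{16r^3}+O(r^{-4})}{1+\frac3{32r^3}+O(r^{-4})}=\frac1{2r}-\frac1{64r^4}+O(r^{-5}),$$

which matches Lemma 6. For any $r\ge1$, the bound (6) is strictly below $1/(2r)$ once $y$ is small enough that $8ry\nu<3$.

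For $r=1$ and $y=1/5$, the bound (6) is below $0.49$. If $r\le1$, the attacker can use that attack with probability $r$ and otherwise drop out. This holds the gain to $1-0.51r=v_0(r)-0.01r$. In the other direction, Theorem 1(b) and (4) guarantee $1-(1-1/e)r\ge v_0(r)-0.14r$. ∎

Table 1 shows that the non-asymptotic bounds are already close at small ratios.

**Table 1.** Defender's gain. The value of the best non-adaptive defense against an adaptive attacker lies between the two middle rows.

| | $r=1/2$ | $r=1$ | $r=2$ | $r=5$ |
|---|---|---|---|---|
| Exponential defense | 0.5677 | 0.3679 | 0.2131 | 0.09365 |
| Guaranteed by $\mathcal R_k$, from (4) | 0.6937 | 0.4677 | 0.2483 | 0.09996 |
| Upper bound, from Lemma 4 | 0.7448 | 0.4896 | 0.2492 | 0.09998 |
| Game without feedback, $v_0(r)$ | 0.75 | 0.5 | 0.25 | 0.1 |

## 6 Generalization to Two Adaptive Players

An adaptive defender can see the phase of a fast Periodic attacker. He can respond by drawing a new phase after each takeover, at a price of half a move each time. We show that this price is asymptotically unavoidable.

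**Theorem 3.** *Let each of $\mathcal C_0$ and $\mathcal C_1$ be LM or FH. As $r\to\infty$,*

$$v_{\mathcal C_0,\mathcal C_1}(r)=\frac1{2r}+\frac1{4r^2}+O(r^{-5/2}).$$

We give an LM strategy for each player and analyze it against every FH opponent.

**Lemma 7.** *For $r\ge1$, $\ v_{\rm FH,LM}(r)\le1/(2r-1)$.*

*Proof.* Rescale time so that the defender's rate is at most $\alpha=2/(2r-1)$. The attacker starts an *epoch* at time 0 and at each of his moves that takes control from the defender. He can recognize these moves from LM feedback. At the start of an epoch he draws $V$ uniformly from $(0,1)$. He moves after time $V$, and then at unit intervals until the epoch ends.

Let $J\le N_0(H)+2$ be the number of epochs that start by time $H$. Whether an epoch starts by $H$ is decided before its $V$ is drawn. So is the time of the defender's first move in it. From that move, if there is one, she keeps control until the epoch ends, for a time uniform on $(0,1)$. Thus $\mathbb E\Gamma_0(H)\le\mathbb EJ/2$, and $\gamma_0\le\alpha/2$.

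All of the attacker's waiting times equal 1, except that the first in each epoch is shorter by $1-V$. Hence $\mathbb EN_1(H)\le H+\mathbb EJ/2$. His rate is at most $1+\alpha/2=r\alpha$, as required. ∎

**Lemma 8.** *As $r\to\infty$, $\ v_{\rm LM,FH}(r)\ge\frac1{2r}+\frac1{4r^2}-O(r^{-5/2})$.*

*Proof.* Let $k=1/(2r)$ and $\epsilon=K\sqrt k\le1$, where $K$ is a large constant chosen below.

Let $W_\ell$ be a sum of $M$ independent uniform variables on $[0,\ell]$, where $\Pr(M\ge n)=(\ell/(\ell+k))^n$ for $n\ge0$. Then $\mathbb EW_\ell=\ell^2/(2k)$. Conditioning on the first summand shows that its survival function satisfies (1), with equality for $t\ge0$. Every positive shift of $W_\ell$ is therefore $(\ell,k)$-safe.

*The defense.* Let $\tau(t)$ be the time since the attacker's last move before $t$, or since 0 if he has not moved, capped at 1. At her move $T_i$, the defender reads $\tau_i=\tau(T_i)$ from her feedback and sets

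$$\ell_i=\sqrt{1+2k\tau_i},\qquad X_i=1-\tau_i+\epsilon+W_{\ell_i},$$

using a fresh copy of $W_{\ell_i}$.

After dividing time by $\ell_i+k=1+O(k)$, each of these gap laws satisfies the hypothesis of Lemma 5, with parameter $k/(\ell_i+k)$. So the conclusions of that lemma hold for all of them, with a common $L=O(\log(1/k))$ and with constants independent of $K$.

Whatever the attacker does, each gap has conditional mean

$$\mu=\frac1{2k}+1+\epsilon .$$

By Lemma 5(ii), the expected remaining length of a gap is at most $L+1/k$ at any time. Wald's identity then gives $\mathbb EN_0(H)/H\to1/\mu$ against every attacker. Fix an FH attacker of rate at most $r/\mu$, and note that $r/\mu\le1$.

*The excess.* Consider a round $(s,t]$, with $a$, $b$, $S$ and $\ell$ as in Lemma 1. If the defender first moves at $s+u$, she reads $\tau\le u$. Her next move is then no earlier than $s+1+\epsilon$. So $Y\le0$ whenever $t-s<1+\epsilon$.

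Suppose $t-s\ge1+\epsilon$. By Lemma 5(iii), and since $\ell\le1+k$,

$$\mathbb E[C'\mid w]=O(k(1+w))\le O(k)\,\mathbf 1\{w<3\}+\tfrac12(w-\ell)_+ .$$

By Lemma 5(i), the probability that she moves in the round with $w<3$ is $O(k)S(b)/S(a)$. If $a\ge L$, Lemma 5(ii) shows that $w$ has density at least $kS(b)/S(a)$ on $(\ell,1+\epsilon)$. Hence

$$\mathbb EY\le\Big[O(k^2)-\frac{k(\epsilon-k)^2}{4}\,\mathbf 1\{a\ge L\}\Big]\frac{S(b)}{S(a)} .$$

Choose $K$ so that the bracket is negative when $a\ge L$. The remaining rounds have length at least 1 and start within time $L$ of a defender move. There are at most $L+1$ of them per gap. Therefore

$$\mathbb E\sum_{\rm rounds}Y\le O(k^2L)\big(\mathbb EN_0(H)+1\big). \tag{10}$$

*The credit.* Move $T_{i+1}$ has credit $\ell_i+k=1+k+k\tau_i+O(k^2)$, so we need a lower bound on the sum of the $\tau_i$.

The integral of $1-\tau(t)$ over any round is at most $1/2$. Thus

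$$\int_0^H\tau(t)\,dt\ge H-\frac{N_1(H)+1}2 .$$

By Lemma 5(ii), the defender's conditional intensity of moving is $2k+O(k^2)$, except within time $L$ after her own moves. The excepted times have total length at most $L(N_0(H)+1)$. Since $\tau(t)$ is determined by the play strictly before $t$,

$$\mathbb E\sum_{T_i\le H}\tau_i\ \ge\ \big(2k-O(k^2)\big)\,\mathbb E\Big[H-\frac{N_1(H)+1}2-L\big(N_0(H)+1\big)\Big].$$

After division by $H$, the right side has lower limit at least $(\frac12-O(kL))/\mu$. So credit accrues at rate at least $(1+\frac32k-O(k^2L))/\mu$.

Combining this with (10) and Lemma 1, and using $kr=\frac12$, we obtain

$$\gamma_0\ge\frac{\frac12+\frac32k-O(k^2L)}{\frac1{2k}+1+\epsilon}\ge k+k^2-O(k^{5/2}).\qquad∎$$

**Proof of Theorem 3.** All four values lie between $v_{\rm LM,FH}(r)$ and $v_{\rm FH,LM}(r)$. Apply Lemmas 7 and 8, and note that $\frac1{2r-1}=\frac1{2r}+\frac1{4r^2}+O(r^{-3})$. ∎

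## 7 Conclusions

A FlipIt defender needs neither memorylessness nor adaptivity to neutralize a learning attacker. Against the renewal strategies $\mathcal R_k$, feedback is worth exactly nothing to him, and she keeps at least 92% of her no-feedback gain at every ratio of move rates. Against a fast attacker, the loss that no non-adaptive defense can avoid is asymptotically $1/(64r^4)$. Becoming adaptive herself adds asymptotically $1/(4r^2)$. Neither constant depends on whether the players see the last move or the full history.

Several questions remain open. At a fixed ratio $r$ our results bound the value but do not determine it. The defense attaining the constant $1/64$ uses one bit of memory, and for renewal strategies we have only placed the best constant between $1/64$ and $1/48$. We do not claim that $(1-1/e)/k_1$ is the smallest deterring rate. Finally, Theorems 2 and 3 concern rate-limited play, and their consequences for Nash equilibria when both players pay per move remain to be worked out.
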